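# A Short Proof of the Strength of Directed Formulations for Network Design with Connectivity Requirements

Claude

*Autonomous unpublished manuscript*

Magnanti and Raghavan strengthened the cutset formulation for edge-connectivity network design by directing the edges fractionally. We give a short proof of their results, using only Menger's theorem and the max-flow min-cut theorem. We (1) show that their cut and flow models for unitary problems are valid, equivalent, and stronger than the cutset model; (2) derive the weak partition and combinatorial design inequalities from one counting lemma, under conditions on the root node; and (3) show that their model for nonunitary problems is valid and stronger than the cutset model. Their rule for choosing the root always meets our condition for the design inequalities, but not always our condition for the partition inequalities. A seven-node example shows that the latter condition cannot be dropped. It also disproves their conjecture that the unitary relaxation is independent of the root.

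**Keywords:** network design; directed formulations; balanced families; valid inequalities; projection

## 1. INTRODUCTION

A communication network survives link failures only if its important sites are joined by several disjoint routes. The following problem asks for the cheapest such network.

**Network Design Problem with Connectivity Requirements (NDC):** The data are a graph $G=(N,E)$, nonnegative edge costs, edge bounds $b_e\in\{1,2,\dots,\infty\}$, and nonnegative integers $r_{st}=r_{ts}$, not all zero, for the pairs of distinct nodes. An integer vector $0\le x\le b$ defines a multigraph $G_x$ with $x_e$ copies of each edge $e$. It is a *feasible design* if $G_x$ has $r_{st}$ edge-disjoint $s$–$t$ paths for all $s,t$. The goal is a feasible design of least cost.

A node is *required* if it has a positive requirement. The problem is *unitary* if the pairs with $r_{st}\ge1$ form a connected graph on the required nodes. The Steiner tree problem is unitary, and so is the survivable network design (SND) problem, in which $r_{st}=\min\{r_s,r_t\}$. The Steiner forest problem in general is not.

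Directed models for these problems have a long history. Wong [15] gave one for Steiner trees, and Chopra and Rao [3] related it to inequalities in the edge variables. Goemans [6] found the combinatorial design inequalities by projecting a model with node variables. Goemans and Myung [7] showed that the directed Steiner tree relaxation does not depend on its root. Goemans [5] and Grötschel et al. [9] used the orientation theorem of Nash-Williams [11] to direct SND problems whose requirements are 1 or even. Magnanti and Raghavan [10] removed the parity restriction and also treated nonunitary problems. Schmidt et al. [12] later gave smaller models for Steiner forests.

We prove the three principal results of [10], which we collect in one statement. The numbered models and inequalities are defined in Sections 3–5.

**Main Theorem.**

(a) *For a unitary problem and any required root $\rho$, the directed cut model (2) and the flow model (3) are valid, and their linear relaxations have the same projection $Q_\rho$ onto the edge variables. It is contained in the cutset polyhedron, properly in some instances.*

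(b) *For a unitary problem, $Q_\rho$ satisfies the weak partition inequality (6) whenever a requirement of at least 2 leaves the part containing $\rho$, or no such requirement leaves any part. It satisfies the weak combinatorial design inequalities (7) whenever $\rho$ has a requirement of at least 2, or no node does. Every feasible design satisfies the rounded forms of both classes.*

(c) *For every NDC problem, the flow model (8) is valid. The projection of its relaxation is contained in the cutset polyhedron, properly in some nonunitary instances.*

The root chosen in [10] always meets the second condition in (b). The first condition does not appear in [10], but the assertion is false without it (Section 4.4). For SND problems, their choice of root meets it automatically.

The main simplification is in part (b). The proof in [10] applies the projection theorem of Balas and Pulleyblank [2] to a cone with a multiplier for every edge and pair of commodities. It optimizes these multipliers by an iterative procedure, and then computes the coefficients separately for each class of inequalities and each type of edge. We need none of these steps. We add dicut constraints with weights that cover all nodes equally, and both classes result at once. For parts (a) and (c) we keep the fractional orientation of [10], but obtain all the flows by doubling the bridges and sending half a unit along disjoint paths.

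Several ingredients are known. Weighted sums of dicut constraints are the usual way to project directed models, and they give the Prodon inequalities described in [9]. Families that cover all nodes equally are the balanced collections of game theory [13] and the regular families of orientation theory. For partitions and co-partitions, our counting lemma is the easy direction of a theorem of Frank [4]; see also Singh and Végh [14]. The step we add is to complete Goemans's designs to such families with singletons. The last step in our proof of (c) adapts an observation that Alimi et al. [1] make about a related Steiner forest relaxation.

Section 2 recalls the cutset model. Sections 3, 4, and 5 prove parts (a), (b), and (c), and Section 6 concludes.

### 1.1. Notation

Each edge $\{i,j\}$ gives two arcs, $(i,j)$ and $(j,i)$. A set $S\subseteq N$ *separates* two nodes if it contains exactly one of them. An ordered pair $(i,j)$ *enters* $S$ if $i\notin S$ and $j\in S$. We write $\delta(S)$ for the edges whose ends $S$ separates, $\delta^-(S)$ for the arcs entering $S$, and $x(F)$ for $\sum_{e\in F}x_e$.

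Let $\operatorname{econ}(S)$ be the largest $r_{st}$ over pairs separated by $S$, or 0 if there is no such pair. All paths are simple and all flows are nonnegative.

We display only the constraints of each linear relaxation. The model itself also requires $x$ to be integer. A model is *valid* if the integer points in the projection of its relaxation onto $x$ are exactly the feasible designs.

## 2. FORMULATIONS FOR THE NDC PROBLEM

**Cutset Formulation:**

$$x(\delta(S))\ge\operatorname{econ}(S)\quad\text{for all }S\subseteq N,\qquad 0\le x\le b. \tag{1}$$

Call this polyhedron $P_{\rm cut}$. By Menger's theorem, its integer points are the feasible designs. A model is therefore valid if its projection contains every feasible design and lies in $P_{\rm cut}$.

The flow models select their commodities by a device of Gomory and Hu [8]. Fix a maximum spanning tree of the complete graph on $N$ with weights $r_{st}$. For each tree edge $\{s,t\}$ with $r_{st}\ge2$, introduce the commodities $(s,t)$ and $(t,s)$, written as origin–destination pairs. Each has value $q_k=r_{st}/2$. Let $K_2$ be the set of these commodities.

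A *cluster* is a connected component of the graph on the required nodes formed by the pairs with $r_{st}\ge2$. It may be a single node. Fix one *representative* in each cluster. We use two facts.

- **(F1)** If $\emptyset\ne S\ne N$, the heaviest tree edge whose ends $S$ separates has weight $\operatorname{econ}(S)$. Otherwise, a separated pair of that weight could replace a lighter edge on the tree path between its ends.
- **(F2)** If $\operatorname{econ}(S)\le1$, then $S$ separates no two nodes of one cluster. This is immediate from the definition.

By (F1), the clusters are also the sets obtained in [10] by contracting the tree edges of weight at least 2.

## 3. STRONGER FORMULATIONS FOR UNITARY PROBLEMS

### 3.1. Directing a Design

This subsection applies to all NDC problems. Let $x$ be a feasible design, and choose a root in each connected component of $G_x$. Following [10], put $y_{ij}=1$ and $y_{ji}=0$ if $\{i,j\}$ is a bridge of $G_x$ with $i$ on the side of the root. For every other edge, put $y_{ij}=y_{ji}=x_{ij}/2$. Thus $y_{ij}+y_{ji}=x_{ij}$.

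**Lemma 3.1.** *The capacities $y$ admit*

1. *a flow of value $r_{st}/2$ from $s$ to $t$ whenever $r_{st}\ge2$; and*
2. *a unit flow, which is the average of two paths, from each root to each other node of its component.*

**Proof.** For the first claim, send half a unit along each of $r_{st}$ edge-disjoint $s$–$t$ paths. None of them uses a bridge, since a bridge on one would lie on all.

For the second, double every bridge. The component is now 2-edge-connected, so it has two edge-disjoint paths from the root to the given node. Send half a unit along each. They cross the former bridges only away from the root, and in that direction the capacity is 1. ∎

### 3.2. Cut and Flow Formulations

Assume until the end of Section 4 that the problem is unitary. Fix a required node $\rho$ as the root, and let it represent its cluster. Define

$$h(S)=\begin{cases}\operatorname{econ}(S)/2&\text{if }\operatorname{econ}(S)\ge2,\\ 1&\text{if }\operatorname{econ}(S)=1\text{ and }\rho\notin S,\\ 0&\text{otherwise.}\end{cases}$$

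**Directed Cut Formulation:**

$$y(\delta^-(S))\ge h(S)\quad\text{for all }S\subseteq N, \tag{2a}$$

$$y_{ij}+y_{ji}\le x_{ij}\quad\text{for all }\{i,j\}\in E,\qquad y\ge0,\qquad 0\le x\le b. \tag{2b}$$

Let $K_1$ contain a commodity $(\rho,v)$ of value $q_k=1$ for each representative $v\ne\rho$, and put $K=K_1\cup K_2$.

**Improved Flow Formulation:**

$$f^k\text{ is an }s\text{–}t\text{ flow of value }q_k\quad\text{for all }k=(s,t)\in K, \tag{3a}$$

$$f^k_{ij}+f^{k'}_{ji}\le x_{ij}\quad\text{for all }\{i,j\}\in E\text{ and }k,k'\in K,\qquad 0\le x\le b. \tag{3b}$$

These are formulations (4) and (5) of [10]. We pass between them as is done there.

**Lemma 3.2.** *The largest value of a commodity entering $S$, taken as 0 if none enters, is $h(S)$.*

**Proof.** If $\operatorname{econ}(S)\ge2$, then by (F1) the largest value in $K_2$ entering $S$ is $\operatorname{econ}(S)/2$, which is at least 1. If $\operatorname{econ}(S)=1$, no commodity of $K_2$ enters $S$. By (F2), $S$ contains a whole cluster, so a commodity of $K_1$ enters exactly when $\rho\notin S$. If $\operatorname{econ}(S)=0$, all required nodes lie on one side because the problem is unitary, and no commodity enters. ∎

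**Theorem 3.3.** *Systems (2) and (3) have the same projection $Q_\rho$ onto $x$. It contains every feasible design and lies in $P_{\rm cut}$.*

**Proof.** Given a solution of (2), Lemma 3.2 and the max-flow min-cut theorem provide flows $f^k\le y$, and these satisfy (3). Given a solution of (3), the same lemma shows that $y_{ij}=\max_k f^k_{ij}$ satisfies (2).

In a feasible design, all required nodes lie in one component. Root that component at $\rho$. The flows of Lemma 3.1 then satisfy (3).

Finally, $h(S)+h(N\setminus S)=\operatorname{econ}(S)$, so adding (2a) for $S$ and $N\setminus S$ gives (1). ∎

By (F2), moving $\rho$ within its cluster changes neither $h$ nor $Q_\rho$.

To see that the containment can be proper, take a triangle with all requirements 1. The vector $x\equiv\frac12$ satisfies (1), whereas (2a) for the two nonroot singletons forces $x(E)\ge2$. This proves part (a).

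## 4. PROJECTING FROM THE DIRECTED FORMULATION

A finite family of node sets $S_l$ with weights $w_l\ge0$ is *balanced of degree $d$* if, for every node, the sets containing it have total weight $d$. Let $w(e)$ be the total weight of the sets containing both ends of the edge $e$.

**Lemma 4.1.** *For every balanced family of degree $d$, each $x\in Q_\rho$ satisfies*

$$\sum_{e\in E}\bigl(d-w(e)\bigr)x_e\ \ge\ \sum_l w_l\,h(S_l). \tag{4}$$

**Proof.** An arc of $e$ enters exactly those sets that contain its head but not both ends of $e$. For either arc, these sets have total weight $d-w(e)\ge0$. Hence, for $y$ as in (2),

$$\sum_l w_l\,h(S_l)\le\sum_l w_l\,y(\delta^-(S_l))=\sum_{e=\{i,j\}}\bigl(d-w(e)\bigr)(y_{ij}+y_{ji})\le\sum_e\bigl(d-w(e)\bigr)x_e.\qquad∎$$

The two applications have right-hand sides of the same form. Let $\mathcal U=(U_0,\dots,U_p)$ be disjoint sets that together contain all required nodes, with $\operatorname{econ}(U_l)\ge1$ for each $l$. Let $I_1$ index the sets with $\operatorname{econ}(U_l)=1$ and $I_2$ the others. Put

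$$R(\mathcal U)=\begin{cases}p&\text{if }I_2=\emptyset,\\ \frac12\sum_{l\in I_2}\operatorname{econ}(U_l)+|I_1|&\text{otherwise.}\end{cases}$$

We say that $\rho$ *fits* $\mathcal U$ if $I_2=\emptyset$ or the set containing $\rho$ has its index in $I_2$. By the definition of $h$,

$$\sum_{l=0}^p h(U_l)=R(\mathcal U)\quad\text{if }\rho\text{ fits }\mathcal U. \tag{5}$$

Every such $\mathcal U$ has a required node that fits it.

Call $\rho$ *standard* if $\operatorname{econ}(\{\rho\})\ge2$ or all requirements are at most 1. The commodity selection procedure of [10] always chooses a standard root.

### 4.1. Partition Inequalities

Suppose that $\mathcal U$ is a partition of $N$, and let $\delta(\mathcal U)$ be the set of edges joining different parts. The *weak partition inequality* is

$$x(\delta(\mathcal U))\ge R(\mathcal U). \tag{6}$$

Its rounded form, the *partition inequality*, has right-hand side $\lceil R(\mathcal U)\rceil$.

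**Theorem 4.2.** *If $\rho$ fits $\mathcal U$, then (6) holds on $Q_\rho$. Every feasible design satisfies every partition inequality.*

**Proof.** Give each part weight 1, and apply Lemma 4.1 and (5). A feasible design lies in $Q_\rho$ for every required $\rho$, and in particular for one that fits $\mathcal U$. It makes the left-hand side an integer, so we may round up. ∎

Suppose that at most one cluster has more than one node, as in every SND problem. Then a standard root fits every such partition. Indeed, if $I_2\ne\emptyset$, the partition splits that cluster. The part containing $\rho$ then splits it too, so its index is in $I_2$ by (F2).

### 4.2. Combinatorial Design Inequalities

Let $a_0,\dots,a_p$ be the required nodes, let $Z$ be the set of other nodes, and put $\mathcal A=(\{a_0\},\dots,\{a_p\})$. Choose sets $Z_0,\dots,Z_p\subseteq Z$ and integers $d>0$ and $0\le\beta_l\le d$ such that

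$$\sum_{l:\,z\in Z_l}\beta_l=d\quad\text{for all }z\in Z.$$

Let $S_l=\{a_l\}\cup Z_l$, and let $d_e$ be the sum of the $\beta_l$ over the sets $S_l$ containing both ends of $e$. The *weak combinatorial design inequality* is

$$\sum_{e\in E}(d-d_e)\,x_e\ge d\,R(\mathcal A). \tag{7}$$

Its rounded form has right-hand side $\lceil dR(\mathcal A)\rceil$.

These classes include inequalities (12) and (11) of [10]. The definition there asks that the incidence vectors of the $Z_l$ be linearly independent. That makes each $Z_l$ nonempty and so implies $\beta_l\le d$. We have no other need for it.

**Theorem 4.3.** *If $\rho$ is standard, then (7) holds on $Q_\rho$. Every feasible design satisfies its rounded form.*

**Proof.** Give $S_l$ weight $\beta_l$ and $\{a_l\}$ weight $d-\beta_l$. This family is balanced of degree $d$. A singleton contains no edge, so $w(e)=d_e$. The value $h(S)$ depends only on the required nodes in $S$, so $h(S_l)=h(\{a_l\})$.

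A standard root fits $\mathcal A$. By (5), the right-hand side of (4) is therefore $d\sum_l h(\{a_l\})=dR(\mathcal A)$. Rounding is justified as in Theorem 4.2. ∎

This proves part (b). The rest of this section is not needed for the Main Theorem.

### 4.3. The Effect of Rounding

For completeness we include the bound of [10, Theorem 4.4] and its analogue for designs. The counting argument is theirs.

**Proposition 4.4.** *If $x$ satisfies (6) or (7), then $\frac{10}{9}x$ satisfies its rounded form. Hence, with nonnegative costs and no upper bounds, rounding either class raises the minimum cost over that class by a factor of at most $10/9$.*

**Proof.** The right-hand side is a multiple $dR$ of $\frac12$, where $d=1$ in (6). Suppose it is fractional. Then an odd number of the sets have $\operatorname{econ}$ odd and at least 3. The largest value of $\operatorname{econ}$ among the sets occurs at least twice, once at each end of a pair attaining it. So at least three sets have $\operatorname{econ}\ge3$. Thus $dR\ge\frac92$, and $\lceil dR\rceil=dR+\frac12\le\frac{10}{9}dR$. ∎

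### 4.4. Dependence on the Root

Section 4.1 of [10] asserts (6) on $Q_\rho$ for all partitions with positive $\operatorname{econ}$ on every part. When the root does not fit, the calculation there counts one unit for the root's part, although no commodity enters that part. The assertion itself can then fail.

**Proposition 4.5.** *There is a unitary problem on seven nodes in which, for every standard root $\rho$, some point of $Q_\rho$ violates a weak partition inequality. In this problem, two standard roots give different projections.*

**Proof.** Take the complete graph on $\rho,\rho',\rho'',s,t,u,v$ with $b\equiv1$. Let $r_{\rho\rho'}=r_{st}=2$, and let all other requirements be 1. The standard roots $\rho,\rho',s,t$ are equivalent under symmetries of the instance, so it suffices to consider $\rho$. Let $s$ represent the cluster $\{s,t\}$.

Put $y_{st}=1$. Put $y=\frac12$ on all six arcs of the triangle $\rho\rho'\rho''$ and on

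$$(\rho,u),\quad(\rho,v),\quad(t,u),\quad(t,v),\quad(u,s),\quad(v,s).$$

Put $y=0$ elsewhere, and let $x_{ij}=y_{ij}+y_{ji}$.

Every commodity has value 1 and can be routed within $y$. The triangle carries $(\rho,\rho')$, $(\rho',\rho)$, and $(\rho,\rho'')$. The commodity $(s,t)$ uses its own arc. Each remaining commodity sends half a unit along each of two paths.

| Commodity | First path | Second path |
|---|---|---|
| $(t,s)$ | $t,u,s$ | $t,v,s$ |
| $(\rho,s)$ | $\rho,u,s$ | $\rho,v,s$ |
| $(\rho,u)$ | $\rho,u$ | $\rho,v,s,t,u$ |
| $(\rho,v)$ | $\rho,v$ | $\rho,u,s,t,v$ |

Hence $x\in Q_\rho$. For the partition $\mathcal U=(\{\rho,\rho',\rho''\},\{s\},\{t\},\{u\},\{v\})$,

$$x(\delta(\mathcal U))=4<5=\tfrac12(2+2)+3=R(\mathcal U).$$

The root $s$ fits $\mathcal U$, so $x\notin Q_s$ by Theorem 4.2. ∎

This disproves the conjecture in [10, Section 3.2.1] that the projection is independent of the root.

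### 4.5. Relation to the Projection Cone

Nothing is lost by using balanced families in place of the projection cone.

**Proposition 4.6.** *The bounds $0\le x\le b$ and the inequalities (4) describe $Q_\rho$.*

**Proof.** Let $0\le x\le b$ with $x\notin Q_\rho$. Farkas' lemma, applied to (2), gives $w_S\ge0$ and $\pi_e\ge0$ with $\pi x<\sum_S w_Sh(S)$, such that each arc of $e$ enters sets of total weight at most $\pi_e$.

Let $g(v)$ be the weight of the sets containing $v$, and let $g_1<\dots<g_n$ be the values of $g$. For each $l<n$, add the set $\{v:g(v)\le g_l\}$ with weight $g_{l+1}-g_l$. The family is now balanced of degree $g_n$.

If $e=\{i,j\}$ and $g(i)\le g(j)$, the arc $(i,j)$ enters none of the added sets. So the coefficient of $x_e$ in (4) is at most $\pi_e$. Since $h\ge0$, the point $x$ violates (4). ∎

The multiplier result that we bypassed, [10, Theorem 4.3], also has a closed-form proof. It amounts to the following statement. A nonnegative square matrix with row sums at least $\alpha_k\ge0$ and column sums at least $\gamma_k\ge0$ has least possible total $\max\{\sum\alpha_k,\sum\gamma_k\}$. The lower bound is clear. With $\mu=\min\{\sum\alpha_k,\sum\gamma_k\}$, the matrix $(\alpha_k\gamma_{k'}/\mu)$ attains it if $\mu>0$. The diagonal matrix with entries $\alpha_k+\gamma_k$ attains it if $\mu=0$.

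## 5. NONUNITARY PROBLEMS

Now let the requirements be arbitrary. Group the representatives into sets $T_1,\dots,T_P$ according to the connected components of the graph of positive requirements. Choose any root $\rho_p$ in each $T_p$.

Let $K_1$ now contain a commodity $(\rho_p,v)$ for each $p$ and each $v\in T_p\cup\dots\cup T_P$ other than $\rho_p$. Its value is a variable $\lambda_{pv}\in[0,1]$. As before, $K=K_1\cup K_2$. A *selection* is a subset of $K_1$ with at most one commodity from each origin.

**Improved Flow Formulation for the NDC Problem:** Impose (3) for these commodities and values, together with

$$\sum_{p\le m}\lambda_{pv}=1\quad\text{for all }m\text{ and }v\in T_m\setminus\{\rho_m\}, \tag{8a}$$

$$\lambda_{pv}\le\lambda_{p\rho_m}\quad\text{for all }p<m\text{ and }v\in T_m\setminus\{\rho_m\}, \tag{8b}$$

$$\sum_{k\in H}f^k_{ij}+\sum_{k\in H'}f^k_{ji}\le x_{ij}\quad\text{for all }\{i,j\}\in E\text{ and selections }H,H', \tag{8c}$$

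$$\sum_{k\in H}f^k(\delta^-(\{j\}))\le1\quad\text{for all }j\in N\text{ and selections }H, \tag{8d}$$

$$f^k=0\text{ on arcs leaving }v\text{ or meeting }T_1\cup\dots\cup T_{p-1},\quad\text{for all }k=(\rho_p,v)\in K_1. \tag{8e}$$

This is formulation (15) of [10], and for Steiner forests it reduces to their formulation (14). They take exactly one commodity from each root in a selection. Since flows are nonnegative, this is equivalent, with the understanding that a root having no commodity is skipped.

**Theorem 5.1.** *The projection of model (8) onto $x$ contains every feasible design and lies in $P_{\rm cut}$.*

**Proof.** Let $x$ be a feasible design. Each $T_m$ lies within one component of $G_x$. In each component containing representatives, choose as root the $\rho_p$ of least index. Use Lemma 3.1 to route $K_2$, and to send one unit from each chosen root to every other representative in its component. Give the remaining commodities zero flow. Then (3), (8a), and (8b) hold.

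Within a component, all nonzero flows of $K_1$ have the same origin. So each sum in (8c) and (8d) has at most one nonzero term, and (8c) follows from $f^k\le y$. Each nonzero flow of $K_1$ is the average of two paths from some $\rho_p$, in a component that avoids $T_1\cup\dots\cup T_{p-1}$. This gives (8d) and (8e).

Now take any solution of the relaxation and any set $S$. If $\operatorname{econ}(S)\ge2$, then (F1) gives two opposite commodities of value $\operatorname{econ}(S)/2$ whose ends $S$ separates. Summing (3b) for this pair over $\delta(S)$ gives (1).

If $\operatorname{econ}(S)=1$, then by (F2) the set $S$ separates two members of some $T_m$. Hence it separates $\rho_m$ from some $v\in T_m$. For each $p\le m$, it therefore separates $\rho_p$ from either $v$ or $\rho_m$. Let $k_p$ be the corresponding commodity, $(\rho_p,v)$ or $(\rho_p,\rho_m)$. Its value is at least $\lambda_{pv}$, by (8b) in the second case. Sum (8c) over $\delta(S)$ with $H=H'=\{k_1,\dots,k_m\}$, and use (8a):

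$$x(\delta(S))\ \ge\ \sum_{p\le m}\ \sum_{\{i,j\}\in\delta(S)}\bigl(f^{k_p}_{ij}+f^{k_p}_{ji}\bigr)\ \ge\ \sum_{p\le m}\lambda_{pv}=1.\qquad∎$$

For a nonunitary instance with proper containment, add to the triangle of Section 3 a disjoint edge whose ends have requirement 1. The vector equal to $\frac12$ on the triangle and 1 on the new edge satisfies (1). No flow can reach the triangle from the other root, so (8a) forces the unitary model (3) on the triangle, which excludes this vector. This proves part (c) and completes the proof of the Main Theorem.

## 6. CONCLUDING REMARKS

Two elementary steps carry most of the proof. Doubling the bridges of a design supplies the flows for all the directed models. Adding dicut constraints over a balanced family supplies the partition and combinatorial design inequalities, and in fact describes the whole unitary projection.

When two or more clusters have more than one node, the choice of a standard root can affect the linear programming bound. One remedy is to intersect the polyhedra $Q_\rho$ over one root from each such cluster. The resulting model is valid and has a flow formulation of polynomial size. It implies every weak partition inequality: a partition with $I_2\ne\emptyset$ splits some cluster, and the root of that cluster fits it.

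We have not addressed the other conjecture of [10], that the Steiner forest bound is independent of the root chosen within each terminal set.
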